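# Self-Thinning Multi-Level Monte Carlo: How Many Environment Steps Need a Gradient?

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimization along a Markov trajectory consumes two resources: environment steps and gradient evaluations. If the mixing time $\tau$ is known, it is enough to evaluate about one gradient per $\tau$ steps. Multi-level Monte Carlo (MLMC) methods such as Markovian Adam do not need $\tau$, but they differentiate every sample they use, and their variance grows linearly in $\tau$. We show that the two advantages can be combined. We add a two-sample test to the MLMC estimator and double the spacing between gradients whenever the test fails. The variance then no longer depends on $\tau$, and the bias is controlled by the probability of a failed test. The construction wraps an arbitrary optimizer and allows the chain to depend on the parameters. With $\tilde O(T)$ gradients and $\tilde O(\tau T)$ steps, Adam with fixed decay rates reaches gradient norm $\tilde O(T^{-1/4}+\tau/T)$. The previous rate for unknown $\tau$ was $\tilde O((\tau/T)^{1/4})$. We prove that the term $\tau/T$ is unavoidable, and for convex problems we determine the trade-off between the two resources up to logarithms.

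## 1 Introduction

In continual reinforcement learning, consecutive samples are dependent, and the mixing time $\tau$ that measures this dependence is rarely known. Dorfman & Levy (2022) showed that an MLMC gradient estimator with an adaptive step size does not require it. Chernyavskiy et al. combined the estimator with Adam (Kingma & Ba, 2014) and called the result `MAdam`.

Chernyavskiy et al. motivate MLMC as a way to run most of a simulation cheaply, without gradients. However, their algorithm differentiates every sample of each roll-out that fits under the cap. This suggests a question:

*How many of the environment steps need a gradient when the mixing time is unknown?*

A spacing chosen in advance does not settle this. A small spacing wastes gradients on a slow chain, and a large one wastes steps on a fast chain. Nor can we first estimate $\tau$, since no finite trajectory excludes a slow state that has not yet been visited.

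We show that, once the budget is large enough, a fraction of about $1/\tau$ of the worst-case number of steps suffices, just as if $\tau$ were known. The table compares gradient norms for smooth non-convex problems after about $T$ gradients and $N\ge\tau$ steps. Logarithms and other problem constants are omitted.

| Method | Needs $\tau$ | Error in terms of $T$ | Error in terms of $N$ |
|---|---|---|---|
| `MAdam` (Chernyavskiy et al., Corollary 1) | no | $(\tau^2/T)^{1/4}$ | $(\tau^2/N)^{1/4}$ |
| `MAG` (Dorfman & Levy, 2022) | no | $(\tau/T)^{1/4}$ | $(\tau/N)^{1/4}$ |
| SGD with spacing $\tilde\Theta(\tau)$ | yes | $T^{-1/4}$ | $(\tau/N)^{1/4}$ |
| This paper | no | $T^{-1/4}+\tau/T$ | $(\tau/N)^{1/4}$ |

Our contributions are the following.

1. We construct an MLMC estimator whose variance bound does not contain $\tau$ (Theorem 1).
2. We use it to supply gradients to any optimizer (Theorem 2), and derive rates for Adam and for projected SGD (Corollaries 1 and 2).
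3. We prove that the remaining dependence on $\tau$ is optimal, and that our guarantees for convex problems are impossible with data-independent roll-out lengths (Theorem 3).

## 2 Background

### 2.1 Optimization along one trajectory

We minimize a function $f$ over $\Theta\subseteq\mathbb R^d$. Each $\theta\in\Theta$ determines a Markov kernel $P_\theta$ with invariant law $\mu_\theta$, and a function $G(\theta,\cdot)$ with
$$\mathbb E_{Z\sim\mu_\theta}[G(\theta,Z)]=\nabla f(\theta).$$
For convex $f$, the vector $\nabla f(\theta)$ may be a subgradient. Norms are Euclidean.

The environment has a current state $Z$, which starts anywhere and is never reset. A method interacts with it through two operations.

- A **step** at $\theta$ replaces $Z$ by a draw from $P_\theta(Z,\cdot)$.
- A **gradient call** at $\theta$ returns $G(\theta,Z)$.

We write $N$ for the number of steps and $Q$ for the number of gradient calls.

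In average-reward reinforcement learning, $Z$ is a state–action pair, $-f$ is the average reward of the policy $\pi_\theta$, and $G=-A^{\pi_\theta}\nabla\log\pi_\theta$, where $A^{\pi_\theta}$ is the advantage function. As in the convergence theorem for `MAdam`, the error of a learned critic is outside the model.

### 2.2 Multi-level Monte Carlo

Let $X_1,X_2,\dots$ be successive gradients at a fixed $\theta$, and let $g_j$ be the mean of the first $2^j$ of them. The MLMC estimator draws $J\ge1$ with $\mathbb P\{J=j\}=2^{-j}$. It returns $g_0+2^J(g_J-g_{J-1})$ if $2^J\le M$, and $g_0$ otherwise. For bounded gradients, its expected cost is $O(\log M)$ and its second moment is $O(\tau\log M)$ (Dorfman & Levy, 2022; Chernyavskiy et al., Lemma 2).

A *dyadic interval* is a set of integers $I=(k2^j,(k+1)2^j]$ with $j\ge1$ and $k\ge0$. Let $I^-$ and $I^+$ be its first and second halves, and let $\bar X_I$ be the mean over $I$. We define
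$$H_I=\sum_{i\in I^+}X_i-\sum_{i\in I^-}X_i,\qquad V_I=\sum_{i\in I}\|X_i-\bar X_I\|^2.$$
The MLMC correction is then $2^j(g_j-g_{j-1})=H_{(0,2^j]}$.

## 3 Main results

### 3.1 The self-thinning estimator

Algorithm 1 applies the correction only if, at every scale, the roll-out is no more variable than independent data would be.

**Algorithm 1** `Estimate`$(\theta,s,M,\ell)$

> **Parameters:** integer spacing $s\ge1$, cap $M\ge2$ (a power of two), integer $\ell\ge\ln(2M^2)$.
> 1. Draw $J\ge1$ with $\mathbb P\{J=j\}=2^{-j}$. If $2^J>M$, set $J=0$.
> 2. For $i=1,\dots,2^J$: make $s$ steps at $\theta$, then call $X_i=G(\theta,Z)$.
> 3. If $\|H_I\|^2>4\ell V_I$ for some dyadic $I\subseteq(0,2^J]$, raise an **alarm**.
>
> **Output:** $g=X_1+H_{(0,2^J]}$ if $J\ge1$ and there is no alarm, and $g=X_1$ otherwise.

The test uses no problem constants. Since $V_I=V_{I^-}+V_{I^+}+\|H_I\|^2/|I|$, it can be computed online with $O(\log M)$ stored vectors. We analyze it under two assumptions.

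**Assumption 1.** There is an integer $\tau\ge1$ such that $\|P_\theta^t(z,\cdot)-\mu_\theta\|_{\rm TV}\le2^{-\lfloor t/\tau\rfloor}$ for all $\theta,z,t$.

**Assumption 2.** $\|G(\theta,z)-\nabla f(\theta)\|\le\sigma$ for all $\theta,z$.

These are the usual conditions of uniform ergodicity and bounded noise (Beznosikov et al., 2024). We do not require $P_\theta$ to be continuous in $\theta$.

**Theorem 1 (The estimator).** *Let Assumptions 1 and 2 hold, and run Algorithm 1 from any state. Let $p$ be the probability of an alarm, and put $q=p+1/M$.*

*(a) We have $\mathbb E[2^J]\le\ell$ and $\|g-\nabla f(\theta)\|\le3\sigma\sqrt{\ell2^J}$. In particular,*
$$\mathbb E\|g-\nabla f(\theta)\|^2\le9\sigma^2\ell^2.$$

*(b) The bias satisfies*
$$\|\mathbb Eg-\nabla f(\theta)\|\le12\sigma\ell\sqrt q+129\,\sigma\ell^2\lceil\tau/s\rceil\,q.$$

*(c) If $s\ge2\ell\tau$, then $p\le3Me^{-\ell}$.*

**Discussion.** Discarding large corrections reduces the variance but introduces bias. The main point is (b): the mixing time enters this bias only through its product with $q$. Before the first alarm, the conditional alarm probabilities sum to at most one in expectation. The cost of slow mixing is therefore paid once per run, whereas a variance of order $\tau$ is paid at every iteration.

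### 3.2 Self-thinning Adam and other optimizers

An *optimizer* $\mathcal A$ is any procedure that queries points $\theta^1,\dots,\theta^T$ in sequence, receives a vector $g^t$ after each query, and returns an output.

**Algorithm 2** `SelfThin`$(\mathcal A,T,s_0,\delta)$

> **Parameters:** horizon $T\ge4$ (a power of four), initial integer spacing $s_0\ge1$, confidence $\delta\in(0,1/4]$.
>
> **For** attempts $r=1,2,\dots$:
> 1. Set $s_r=2^{r-1}s_0$ and $\ell_r=\lceil\ln(20r^2T^2/\delta)\rceil$. Restart $\mathcal A$, leaving the environment where it is.
> 2. Answer each query $\theta^t$ by $g^t=$ `Estimate`$(\theta^t,s_r,T,\ell_r)$. At the first alarm, abandon the attempt.
> 3. If all $T$ queries are answered without an alarm, halt and return the output of $\mathcal A$.

Put $\Lambda=\ln(T\tau/\delta)$; the notation $\tilde O$ hides powers of $\Lambda$. Let $e^t=g^t-\nabla f(\theta^t)$ and $K=\sqrt T$. Split $\{1,\dots,T\}$ into consecutive batches $\mathcal B_1,\dots,\mathcal B_K$ of size $K$.

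**Theorem 2 (Any optimizer).** *Let Assumptions 1 and 2 hold. Fix any rule that chooses vectors $w^t$, with $\|w^t\|\le1$, from the problem and the history before the $t$-th query of an attempt is answered. With probability at least $1-\delta$, Algorithm 2 halts with*
$$Q=O(T\Lambda^2),\qquad s_0T\le N=O(\max\{s_0,\tau\}\,T\Lambda^2),\tag{1}$$
*and its final attempt satisfies*
$$\frac1T\sum_{t=1}^T\|e^t\|^2=O(\sigma^2\Lambda^2),\tag{2}$$
$$\max_{n\le T}\frac1T\Big|\sum_{t=1}^n\langle e^t,w^t\rangle\Big|=O\Big(\sigma\Lambda^4\Big(\frac1{\sqrt T}+\frac\tau N\Big)\Big),\tag{3}$$
$$\frac1K\sum_{k=1}^K\Big\|\frac1K\sum_{t\in\mathcal B_k}e^t\Big\|=O\Big(\sigma\Lambda^4\Big(\frac1{T^{1/4}}+\frac\tau N\Big)\Big).\tag{4}$$
*The implied constants are absolute.*

We first take $\mathcal A$ to be Adam with $K$ updates. During batch $\mathcal B_k$ it queries a single point $x^k$ and averages the answers into $\hat g^k$. The coordinates are partitioned into $\kappa$ groups. In each group, starting from $m^0=0$ and $v^0=0$,
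$$m^k=\beta_1m^{k-1}+\hat g^k,\qquad v^k=\beta_2v^{k-1}+\|\hat g^k\|^2,\qquad x^{k+1}=x^k-\frac{\gamma\,m^k}{\sqrt{v^k+\varepsilon}}.\tag{5}$$
For $\kappa=d$ this is the update of `MAdam` with a constant step size. For $\kappa=1$ it uses a single scalar normalization, and the bound below is dimension-free.

**Corollary 1 (Adam).** *Let Assumptions 1 and 2 hold. Let $f$ be $L$-smooth on $\Theta=\mathbb R^d$, and let $\Delta=f(x^1)-\inf f<\infty$. Fix $0\le\beta_1<\sqrt{\beta_2}<1$, and take $\gamma=\alpha T^{-1/4}$ with $\alpha>0$ and $0<\varepsilon\le T^{-1/2}$. With probability at least $1-\delta$, (1) holds and*
$$\frac1K\sum_{k=1}^K\|\nabla f(x^k)\|=\tilde O\Big(\frac{\Delta/\alpha+\kappa(L\alpha+1)+\sqrt\kappa\,\sigma}{T^{1/4}}+\frac{\sqrt\kappa\,\sigma\tau}{N}\Big).$$
*The implied constant depends only on $\beta_1,\beta_2$.*

**Corollary 2 (Projected SGD).** *Let Assumptions 1 and 2 hold. Let $f$ be convex on a compact convex set $\Theta$ of diameter $D$, with minimizer $\theta^*$, and let $R\ge\max\{\sigma,\sup_\Theta\|\nabla f\|\}$. Each of the following holds together with (1), with probability at least $1-\delta$.*

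*(a) With step size $D/(R\sqrt T)$, the average iterate satisfies*
$$f(\bar\theta)-f(\theta^*)=\tilde O\Big(\frac{DR}{\sqrt T}+\frac{D\sigma\tau}N\Big).$$

*(b) If $\langle\nabla f(\theta),\theta-\theta^*\rangle\ge\lambda\|\theta-\theta^*\|^2$ on $\Theta$ for some $\lambda>0$, then step sizes $1/(\lambda t)$ give*
$$\|\theta^{T+1}-\theta^*\|=\tilde O\Big(\frac R{\lambda\sqrt T}+\frac{\sigma\tau}{\lambda N}\Big).$$

**Discussion.** Take $s_0=1$. Since $N\ge T$, Adam attains the i.i.d. rate $\tilde O(T^{-1/4})$ once $T\ge\tau^{4/3}$. Likewise, SGD attains $\tilde O(T^{-1/2})$ once $T\ge\tau^2$.

This does not worsen the rate in terms of steps. Since $N=\tilde O(\tau T)$, the two errors are also $\tilde O((\tau/N)^{1/4})$ and $\tilde O(\sqrt{\tau/N})$ whenever $N\ge\tau$.

The algorithm need not learn $\tau$. It may halt at a spacing far below $\tau$, and the bounds still hold.

### 3.3 Lower bounds

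We use one-dimensional problems with $G(\theta,z)=f_0'(\theta)+\phi(z)$, driven by a stationary two-state chain that does not depend on $\theta$. There are two families.

- **Quadratic:** $f_0(\theta)=\theta^2/2$ on $\mathbb R$ or on $[-\sigma,\sigma]$. The error of an output $\hat\theta$ is $|f'(\hat\theta)|$.
- **Linear:** $f_0=0$ on $[-D/2,D/2]$. The error is $2(f(\hat\theta)-\min f)/D$.

**Theorem 3.** *Fix a family, $\sigma>0$, integers $\tau,n\ge1$, and any randomized method. In each case below, some problem of the family satisfying Assumptions 1 and 2 forces the stated error with probability at least $1/4$.*

*(a) Suppose that on the noiseless problem $\phi\equiv0$ the method halts within $n$ steps with probability at least $3/4$. Then the error is at least $\frac\sigma8\min\{1,\tau/n\}$.*

*(b) Suppose that it does so on every problem of the family satisfying the assumptions. Then the error is at least $\frac\sigma{16}\min\{1,\sqrt{\tau/n}\}$. If "steps" is replaced by "gradient calls", the error is at least $\sigma/(16\sqrt n)$.*

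**Discussion.** Consider any method that is not given $\tau$ and meets the upper bounds in (1) for every $\tau$, with probability at least $3/4$. On the noiseless problem it halts within $\tilde O(s_0T)$ steps. By (a), its worst-case error is $\tilde\Omega(\sigma\min\{1,\tau/(s_0T)\})$. Our upper bounds match this because $N\ge s_0T$. In particular, the thresholds $\tau^{4/3}$ and $\tau^2$ above are sharp up to logarithms.

For convex problems with $R\asymp\sigma$, Theorem 3 and Corollary 2(a) show that the optimal error under (1) is
$$\tilde\Theta\Big(D\sigma\Big(\frac1{\sqrt T}+\min\Big\{1,\frac\tau{s_0T}\Big\}\Big)\Big)\qquad\text{for every }s_0.$$

If roll-out lengths do not depend on the data, as in `MAG` and `MAdam`, the number of steps has the same law on every problem. Then (b) applies, and the ratio $\tau/(s_0T)$ is replaced by its square root.

## 4 Conclusion

The MLMC correction can serve both to remove bias and to test whether gradients are being evaluated too often. Using it in both ways gives the gradient complexity of independent sampling, up to an optimal additive term, without knowledge of the mixing time.

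We have not optimized the logarithmic factors, and we report no experiments. We also prove no lower bound for the leading non-convex term $T^{-1/4}$. It is the standard i.i.d. rate, which is optimal under the weaker assumption of bounded variance (Arjevani et al., 2023).

## References

Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 199, 2023.

J. Bernstein, Y.-X. Wang, K. Azizzadenesheli, and A. Anandkumar. signSGD: Compressed optimisation for non-convex problems. *ICML*, 2018.

A. Beznosikov, S. Samsonov, M. Sheshukova, A. Gasnikov, A. Naumov, and E. Moulines. First order methods with Markovian noise: from acceleration to variational inequalities. *NeurIPS*, 36, 2024.

J. Blanchet and P. Glynn. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. *Winter Simulation Conference*, 2015.

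G. Bresler, P. Jain, D. Nagaraj, P. Netrapalli, and X. Wu. Least squares regression with Markovian data: Fundamental limits and algorithms. arXiv:2006.08916, 2020.

A. Chernyavskiy, A. Veprikov, V. Solodkin, A. Beznosikov, and A. Panov. An out-of-shelf multi-level Monte Carlo approach for average-reward reinforcement learning.

R. Dorfman and K. Y. Levy. Adapting to mixing time in stochastic optimization with Markovian data. *ICML*, 2022.

J. Duchi, A. Agarwal, M. Johansson, and M. Jordan. Ergodic mirror descent. *SIAM Journal on Optimization*, 22(4), 2012.

J. Geweke. Evaluating the accuracy of sampling-based approaches to the calculation of posterior moments. *Bayesian Statistics 4*, 1992.

M. Giles. Multilevel Monte Carlo methods. *Acta Numerica*, 24, 2015.

A. Godichon-Baggioni, G. Lang, S. Le Corff, J. Stoehr, and S. Surendran. Convergence of multi-level Markov chain Monte Carlo adaptive stochastic gradient algorithms. arXiv:2601.22799, 2026.

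M. Ivgi, O. Hinder, and Y. Carmon. DoG is SGD's best friend: A parameter-free dynamic step size schedule. *ICML*, 2023.

D. Kingma and J. Ba. Adam: A method for stochastic optimization. arXiv:1412.6980, 2014.

G. Kotsalis, G. Lan, and T. Li. Simple and optimal methods for stochastic variational inequalities, II: Markovian noise and policy evaluation in reinforcement learning. *SIAM Journal on Optimization*, 32(2), 2022.

E. Mirzaei, A. Maurer, V. Kostic, and M. Pontil. An empirical Bernstein inequality for dependent data in Hilbert spaces and applications. arXiv:2507.07826, 2025.

M. Nakul, T. Li, and A. Pananjady. Multiscale replay: A robust algorithm for stochastic variational inequalities with a Markovian buffer. arXiv:2601.01502, 2026.

A. Owen. Statistically efficient thinning of a Markov chain sampler. *Journal of Computational and Graphical Statistics*, 26(3), 2017.

Z. Peng. Variance-reduced conditional gradient methods under Markovian sampling for nonconvex composite optimization. arXiv:2607.25785, 2026.

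I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22(4), 1994.

W. Suttle, A. Bedi, B. Patel, B. Sadler, A. Koppel, and D. Manocha. Beyond exponentially fast mixing in average-reward reinforcement learning via multi-level Monte Carlo actor-critic. *ICML*, 2023.

B. Yu. Rates of convergence for empirical processes of stationary mixing sequences. *Annals of Probability*, 22(1), 1994.

# Supplementary Material

## A Related work

**MLMC with Markovian noise.** Randomized multi-level estimators come from simulation (Giles, 2015; Blanchet & Glynn, 2015). Following Dorfman & Levy (2022), they have been used in actor-critic methods (Suttle et al., 2023), accelerated methods (Beznosikov et al., 2024), adaptive methods (Chernyavskiy et al.; Godichon-Baggioni et al., 2026), and conditional gradient methods (Peng, 2026). These methods draw the roll-out length independently of the observed gradients. The second-moment bound in Peng (2026, Lemma 5.1) is still of order $\tau\log T$.

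**Skipping samples.** Bresler et al. (2020) and Kotsalis et al. (2022) skip samples at a rate set by known mixing parameters. Owen (2017) studies thinning when evaluating a function costs more than advancing the chain. Closest in purpose is the multiscale replay of Nakul et al. (2026) for variational inequalities. It obtains the benefits of skipping without knowing $\tau$, by reading a stored buffer at decreasing gaps. There the buffer is given, whereas our method decides how many steps to take. Theorem 3(b) applies to any buffer of prescribed size.

**Tools.** Comparing the means of two parts of a trajectory is a classical diagnostic (Geweke, 1992). Inequality (8) below is an empirical Bernstein bound of the type proved by Mirzaei et al. (2025), using the blocking method of Yu (1994). Evaluating such a bound requires a block length chosen from the mixing rate. Our dyadic test controls all block lengths at once, so this choice is made only in the proof. To our knowledge, the link between MLMC bias and alarm probability in (9) is new.

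Lemma 2 adapts the large-batch analysis of sign descent (Bernstein et al., 2018). The running-maximum argument for Corollary 2(b) follows Ivgi et al. (2023). Theorem 3(b) is a standard bound (see Duchi et al., 2012), which we prove in our model for completeness.

## B Auxiliary lemmas and facts

### B.1 Martingale inequalities

Let $d_1,\dots,d_n$ be martingale differences in a Euclidean space, with partial sums $S_k$, and let $\ell>0$. Theorems 3.5 and 3.4 of Pinelis (1994), respectively, imply the following.

(i) If $\|d_i\|\le a_i$ for constants $a_i$, then $\mathbb P\{\|S_n\|^2>2\ell\sum_ia_i^2\}\le2e^{-\ell}$.

(ii) If $\|d_i\|\le a$ and the conditional second moments sum to at most $v$, then
$$\mathbb P\{\max_k\|S_k\|>\sqrt{2v\ell}+a\ell\}\le2e^{-\ell}.$$

### B.2 Sums of nonnegative variables

Let $x_1,\dots,x_n\in[0,a]$ be adapted, with conditional means $\bar x_i$. Each of the inequalities
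$$\sum_ix_i\le2\sum_i\bar x_i+a\ell,\qquad\sum_i\bar x_i\le2\sum_ix_i+2a\ell$$
fails with probability at most $e^{-\ell}$.

To see this, scale to $a=1$. On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. Hence $\exp\sum_i(x_i-2\bar x_i)$ and $\exp\sum_i(\bar x_i/2-x_i)$ have mean at most one, and Markov's inequality applies.

### B.3 Approximate independence

Suppose that the conditional law of each of $Y_1,\dots,Y_k$, given its predecessors, is within total variation $\eta$ of one fixed law. Then their joint law is within $k\eta$ of the corresponding product law. This follows by replacing the conditional laws one at a time.

## C Proofs

### C.1 Notation

To analyze one call of Algorithm 1, we generate a full sequence $X_1,\dots,X_M$ independently of $J$. The algorithm sees its first $2^J$ terms. Put
$$\xi_i=X_i-\nabla f(\theta),\qquad S_n=\sum_{i\le n}\xi_i,\qquad u=\lceil\tau/s\rceil.$$
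Replacing $X_i$ by $\xi_i$ does not change $H_I$.

For a power of two $n\le M$, let $\mathcal P_n$ be the event that all dyadic $I\subseteq(0,n]$ pass the test. These events decrease in $n$, and $\mathcal P_1$ is certain. Since $V_I\le\sum_{i\in I}\|\xi_i\|^2\le\sigma^2|I|$, every interval that passes satisfies
$$\|H_I\|^2\le4\ell\sigma^2|I|.\tag{6}$$

By Assumption 1, after at least $2\ell\tau$ steps at $\theta$, the law of the state is within $e^{-\ell}$ of $\mu_\theta$, whatever the past.

### C.2 Technical lemmas

The first lemma shows that a roll-out is unlikely both to pass the test and to have an inaccurate mean.

**Lemma 1.** *Under Assumptions 1 and 2, for every power of two $n\le M$,*
$$\mathbb P\big(\mathcal P_n\cap\{\|S_n\|>12\sigma\ell\sqrt n+128\sigma\ell^2u\}\big)\le ne^{-\ell}.$$

*Proof.* Let $B$ be the power of two with $2\ell u\le B<4\ell u$. If $n<32\ell B$, then $\|S_n\|\le\sigma n\le128\sigma\ell^2u$, and the claim is immediate.

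Otherwise, cut $(0,n]$ into $k=n/B\ge32\ell$ consecutive blocks of length $B$. Let $Y_i$ be the sum of the $\xi$'s over block $i$. Put $a=\sigma B$, so that $\|Y_i\|\le a$, and put $W=\sum_i\|Y_i\|^2$.

*The test controls $W$.* Write $S_I$ for the sum of the $\xi$'s over $I$. The parallelogram law gives
$$\frac{\|S_{I^-}\|^2+\|S_{I^+}\|^2}{|I|/2}=\frac{\|S_I\|^2+\|H_I\|^2}{|I|}.$$
Sum this identity over the $k-1$ dyadic intervals $I\subseteq(0,n]$ with $|I|\ge2B$. The intermediate terms cancel, leaving
$$\frac WB=\frac{\|S_n\|^2}n+\sum_{|I|\ge2B}\frac{\|H_I\|^2}{|I|}.$$
On $\mathcal P_n$, inequality (6) therefore yields
$$W\le\|S_n\|^2/k+4\ell\sigma^2n.\tag{7}$$

*$W$ controls the sum.* Let $F$ be either $\{2,4,\dots,k\}$ or $\{3,5,\dots,k-1\}$. Each block in $F$ begins at least $Bs\ge2\ell\tau$ steps after the previous block in $F$ ends, or after the call starts. By B.3, the law of $(Y_i)_{i\in F}$ is within $|F|e^{-\ell}$ of the law of independent stationary block sums. These have mean zero and norm at most $a$.

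Under that product law, put $v=\sum_{i\in F}\mathbb E\|Y_i\|^2$ and $W_F=\sum_{i\in F}\|Y_i\|^2$. By B.1(ii) and B.2, with probability at least $1-3e^{-\ell}$,
$$\Big\|\sum_{i\in F}Y_i\Big\|\le\sqrt{2v\ell}+a\ell\qquad\text{and}\qquad v\le2W_F+2a^2\ell.$$
Together these give $\|\sum_{i\in F}Y_i\|\le2\sqrt{\ell W_F}+3a\ell$.

Now return to the true law, add the bounds for the two families, and add $\|Y_1\|\le a$. Outside an event of probability at most $(k+6)e^{-\ell}\le ne^{-\ell}$,
$$\|S_n\|\le\sqrt{8\ell W}+7a\ell.\tag{8}$$

*Conclusion.* If (7) and (8) both hold, then $k\ge32\ell$ and $a\le4\sigma\ell u$ give
$$\|S_n\|\le\tfrac12\|S_n\|+\sqrt{32}\,\sigma\ell\sqrt n+28\sigma\ell^2u.$$
Rearranging proves the lemma. $\square$

The second lemma is deterministic.

**Lemma 2.** *Let $f$ be $L$-smooth with $\Delta=f(x^1)-\inf f$, and let $0\le\beta_1<\sqrt{\beta_2}<1$. Run (5) with arbitrary vectors $\hat g^k$, and put $\eta_k=\|\hat g^k-\nabla f(x^k)\|$. Then*
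$$\frac1K\sum_{k=1}^K\|\nabla f(x^k)\|\le C\Big(\frac\Delta{\gamma K}+\kappa L\gamma+\kappa\sqrt\varepsilon+\frac{\sqrt\kappa}K\sum_{k=1}^K\eta_k\Big),$$
*where $C$ depends only on $\beta_1,\beta_2$.*

*Proof.* Put $\beta=\sqrt{\beta_2}$, $c=(1-\beta_1^2/\beta_2)^{-1/2}\ge1$, and $c_0=(1-\beta)/4$. Let $U^k=(x^k-x^{k+1})/\gamma$. In each group, Cauchy–Schwarz gives $\|m^k\|\le c\sqrt{v^k}$. Thus $U^k$ has norm at most $c$ in each group, and at most $c\sqrt\kappa$ in total.

Fix $k$ and restrict all vectors to one group. Let $a$ be the restriction of $\nabla f(x^k)$, and put
$$\rho=\sqrt\varepsilon+\sum_{j\le k}\beta^{k-j}\|\hat g^j-a\|.$$
Expanding the recursions in (5), and using $\beta_1\le\beta$, gives
$$\langle a,m^k\rangle\ge\|a\|^2-\rho\|a\|,\qquad\sqrt{v^k+\varepsilon}\le\frac{\|a\|}{1-\beta}+\rho.$$
If $\|a\|\ge2\rho$, these imply $\langle a,U^k\rangle\ge c_0\|a\|$. If $\|a\|<2\rho$, then $\langle a,U^k\rangle\ge-c\|a\|\ge c_0\|a\|-4c\rho$. So the last lower bound holds in both cases.

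Return to full vectors, and let $\rho_k$ be the sum of $\rho$ over the groups. Summing the bounds for the groups gives
$$\langle\nabla f(x^k),U^k\rangle\ge c_0\|\nabla f(x^k)\|-4c\rho_k.$$
Smoothness gives $\|\hat g^j-\nabla f(x^k)\|\le\eta_j+Lc\gamma\sqrt\kappa\,(k-j)$. By Cauchy–Schwarz over the groups,
$$\sum_k\rho_k\le K\kappa\sqrt\varepsilon+\frac{\sqrt\kappa}{1-\beta}\sum_k\eta_k+\frac{K\kappa Lc\gamma}{(1-\beta)^2}.$$
The lemma follows by summing over $k$ the descent inequality
$$f(x^{k+1})\le f(x^k)-\gamma\langle\nabla f(x^k),U^k\rangle+L\gamma^2c^2\kappa/2.\qquad\square$$

### C.3 Proof of Theorem 1

**(a)** We have $\mathbb E[2^J]=\log_2M+1/M\le\ell$. By (6),
$$\|g-\nabla f(\theta)\|\le\sigma+2\sigma\sqrt{\ell2^J}\le3\sigma\sqrt{\ell2^J}.$$

**(b)** Let $\nu\le M$ be the largest power of two for which $\mathcal P_\nu$ holds. It is independent of $J$. The correction is applied exactly when $2\le2^J\le\nu$, and an alarm occurs exactly when $\nu<2^J\le M$.

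Average over $J$ first. The corrections telescope up to level $\log_2\nu$, and the alarm probabilities sum to $1/\nu-1/M$. Hence
$$\mathbb Eg-\nabla f(\theta)=\mathbb E[S_\nu/\nu],\qquad\mathbb E[1/\nu]=p+1/M=q.\tag{9}$$

Apply Lemma 1 to every power of two $n\le M$. Outside an event of probability at most $2Me^{-\ell}\le1/M\le q$,
$$\|S_\nu\|/\nu\le12\sigma\ell\,\nu^{-1/2}+128\sigma\ell^2u\,\nu^{-1}.$$
On the exceptional event we use $\|S_\nu\|/\nu\le\sigma$. By (9) and Jensen's inequality, $\mathbb E[\nu^{-1/2}]\le\sqrt q$. Taking expectations proves (b).

**(c)** By B.3, the law of $X_1,\dots,X_M$ is within $Me^{-\ell}$ of an i.i.d. law. Under the i.i.d. law, fix a dyadic interval $I$ and put $d_i=X_{i+|I|/2}-X_i$ for $i\in I^-$. These vectors are independent and symmetric. They satisfy $\sum_id_i=H_I$ and $\sum_i\|d_i\|^2\le2V_I$.

Multiplying the $d_i$ by independent random signs does not change their joint law. Applying B.1(i) to the signs, conditionally on the vectors, gives
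$$\mathbb P\{\|H_I\|^2>4\ell V_I\}\le\mathbb P\Big\{\Big\|\sum_id_i\Big\|^2>2\ell\sum_i\|d_i\|^2\Big\}\le2e^{-\ell}.$$
There are fewer than $M$ dyadic intervals in $(0,M]$, so $p\le3Me^{-\ell}$. $\square$

### C.4 Proof of Theorem 2

Condition on the history at the start of attempt $r$, and write $s=s_r$ and $\ell=\ell_r$. We do not condition on the attempt being the final one.

Let $\mathbb E_t$ denote expectation given the history just before query $t$ is answered. Let $c_t$ be the number of gradient calls for that query, and let $A_t$ be its alarm indicator. For indices after the first alarm, set $c_t$, $A_t$, $e^t$ and $w^t$ to zero. Define
$$p_t=\mathbb E_tA_t,\qquad b^t=\mathbb E_te^t,\qquad\zeta^t=e^t-b^t.$$

*Cost and second moment.* We have $c_t\le T$ and $\mathbb E_tc_t\le\ell$. By B.2 and Theorem 1(a), except with probability $e^{-\ell}$,
$$\sum_tc_t\le3T\ell,\qquad\sum_t\|e^t\|^2\le9\sigma^2\ell\sum_tc_t\le27\sigma^2\ell^2T.\tag{10}$$

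*Bias.* An attempt contains at most one alarm, so $\sum_tA_t\le1$. By B.2, except with probability $e^{-\ell}$,
$$\sum_t(p_t+1/T)\le3+2\ell\le5\ell.$$
Theorem 1(b) and Cauchy–Schwarz then give
$$\sum_t\|b^t\|\le12\sigma\ell\sqrt{5\ell T}+645\,\sigma\ell^3(1+\tau/s).\tag{11}$$

*Fluctuations.* The $\zeta^t$ are martingale differences with $\|\zeta^t\|\le6\sigma\sqrt{\ell T}$ and $\mathbb E_t\|\zeta^t\|^2\le9\sigma^2\ell^2$. Put $h=11\sigma\ell^{3/2}\sqrt T$ and $\omega_k=\|\sum_{t\in\mathcal B_k}\zeta^t\|$. By B.1(ii), except with probability $2(K+1)e^{-\ell}$,
$$\max_{n\le T}\Big|\sum_{t\le n}\langle\zeta^t,w^t\rangle\Big|\le h,\qquad\max_k\omega_k\le h.\tag{12}$$
Given the history before batch $k$, the mean of $\omega_k$ is at most $3\sigma\ell\sqrt K$. Apply B.2 to $\min\{\omega_k,h\}$. Except with a further probability $e^{-\ell}$,
$$\sum_k\omega_k\le6\sigma\ell T^{3/4}+h\ell.\tag{13}$$

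*Termination.* If $s\ge2\ell\tau$, Theorem 1(c) shows that the attempt raises an alarm with probability at most $3T^2e^{-\ell}$.

The exceptional events of attempt $r$ have total probability at most
$$(3T^2+2K+5)e^{-\ell_r}\le\delta/(2r^2).$$
With probability at least $1-\delta$, none occurs in any attempt. We work on this event.

Let $r^*$ be the first $r$ with $s_r\ge2\ell_r\tau$. The algorithm halts no later than attempt $r^*$. If $r^*>1$, minimality gives $2^{r^*-1}\le s_{r^*}<4\ell_{r^*}\tau$. Since $\ell_r\le2\Lambda+2\ln r+4$, we obtain
$$r^*=O(\Lambda),\qquad\ell_{r^*}=O(\Lambda),\qquad s_{r^*}=O(\max\{s_0,\tau\Lambda\}).$$

Now let $s$ and $\ell$ refer to the final attempt. The spacings double, so (10) gives $Q\le3T\ell r^*$ and $sT\le N\le6sT\ell$. This proves (1), and (2) is contained in (10).

The bound on $N$ also gives $\tau/(sT)\le6\ell\tau/N$. Hence (11) yields
$$\frac1T\sum_t\|b^t\|=O\big(\sigma\Lambda^4(T^{-1/2}+\tau/N)\big).$$
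Since $e^t=b^t+\zeta^t$, combining this with (12) proves (3), and combining it with (13) proves (4). $\square$

### C.5 Proofs of the corollaries

**Corollary 1.** In Lemma 2, the quantity $K^{-1}\sum_k\eta_k$ is the left side of (4). Substitute $\gamma=\alpha T^{-1/4}$, $K=\sqrt T$, and $\sqrt\varepsilon\le T^{-1/4}$. $\square$

**Corollary 2.** Put $y^t=\theta^t-\theta^*$. By (2),
$$\Gamma:=\sum_t(\|g^t\|^2+\|e^t\|^2)=\tilde O(R^2T).$$
Let $E=\max_n|\sum_{t\le n}\langle e^t,w^t\rangle|$, with $w^t$ chosen below. By (3), $E/T=\tilde O(\sigma T^{-1/2}+\sigma\tau/N)$. A projected step of size $\gamma_t$ satisfies
$$\|y^{t+1}\|^2\le\|y^t\|^2-2\gamma_t\langle\nabla f(\theta^t)+e^t,y^t\rangle+\gamma_t^2\|g^t\|^2.\tag{14}$$

(a) Take $w^t=y^t/D$ and $\gamma_t=\gamma=D/(R\sqrt T)$. Summing (14) and using convexity gives
$$T\big(f(\bar\theta)-f(\theta^*)\big)\le D^2/(2\gamma)+\gamma\Gamma/2+DE.$$
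Dividing by $T$ proves (a).

(b) Put $\tilde y^t=(t-1)y^t$. Multiply (14) by $t^2$ and use the hypothesis on $\nabla f$. Since $t^2-2t=(t-1)^2-1$ and $-\|y^t\|^2-\frac2\lambda\langle e^t,y^t\rangle\le\|e^t\|^2/\lambda^2$, we get
$$\|\tilde y^{t+1}\|^2\le\|\tilde y^t\|^2-\frac2\lambda\langle e^t,\tilde y^t\rangle+\frac{\|g^t\|^2+\|e^t\|^2}{\lambda^2}.$$

Let $a_t=\max_{i\le t}\|\tilde y^i\|$, and take $w^t=\tilde y^t/a_t$, with $0/0=0$. The sequence $a_t$ is nondecreasing, so summation by parts gives $|\sum_{t\le n}\langle e^t,\tilde y^t\rangle|\le2a_nE$. Since $\tilde y^1=0$, summing the recursion gives
$$a_{T+1}^2\le4a_{T+1}E/\lambda+\Gamma/\lambda^2.$$
Thus $T\|y^{T+1}\|\le a_{T+1}\le(4E+\sqrt\Gamma)/\lambda$, which proves (b). $\square$

### C.6 Proof of Theorem 3

Let the chain on $\{0,1\}$ start from $\mathrm{Bernoulli}(\pi)$. At each step it is redrawn from this law with probability $1/\tau$, and otherwise stays where it is. Assumption 1 holds because $(1-1/\tau)^t\le2^{-t/\tau}$.

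Write $c=\mathbb E\phi(Z)$, so that $f'=f_0'+c$. In both families, an output with $c\hat\theta\ge0$ has error at least $|c|$.

**(a)** Take $\pi=\frac18\min\{1,\tau/n\}$ and $\phi(z)=\pm\sigma z$. Then Assumption 2 holds and $c=\pm\sigma\pi$. The chain starts in state $0$ and remains there for $n$ steps with probability at least $1-\pi(1+n/\tau)\ge3/4$.

This event is independent of the method's internal randomness. On it, all observations up to step $n$ agree with those of the noiseless problem. So with probability at least $9/16$, the method returns the same $\hat\theta$ under both signs. For one of the signs, $c\hat\theta\ge0$ therefore has probability at least $9/32>1/4$.

**(b)** Take $\phi(z)=\sigma(z-\frac12)$ and $\pi=(1\pm\eta)/2$, where $\eta=\frac18\min\{1,\sqrt{\tau/n}\}$. Then Assumption 2 holds and $c=\pm\sigma\eta/2$. One draw has Kullback–Leibler divergence $\eta\ln\frac{1+\eta}{1-\eta}\le3\eta^2$ between the two problems.

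Even if the redraw times are revealed, the trajectories up to step $n$ have divergence at most $3\eta^2(1+n/\tau)\le3/32$. By Pinsker's inequality, their total variation distance is below $1/4$.

Let $A$ and $A'$ be the events that the method halts within $n$ steps with $\hat\theta\ge0$ and with $\hat\theta<0$, respectively. Then
$$\mathbb P_+(A)+\mathbb P_-(A')\ge\mathbb P_+(A\cup A')-\tfrac14\ge\tfrac12.$$
One of the two terms is at least $1/4$, which proves the first claim.

For gradient calls, use the same construction with $\tau=1$. This chain satisfies Assumption 1 for every $\tau$. Its states are independent, and $n$ calls reveal at most $n$ of them, so the same argument applies with $\eta=1/(8\sqrt n)$. $\square$
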